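\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{error}}
\newcommand{\opt}{\mathrm{opt}}

\title{Learning Implies Compression on Average, for Every Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much must a learner reveal about its sample when it knows only a prior on the target? Nachum and Yehudayoff bounded this quantity for priors supported on a VC class, and asked about the non-realizable case. We give an answer for every prior and every bounded loss on a finite set of labels. Suppose that, under the input distribution at hand, some $K$ nats of information about the target suffice to reach a certain error. We construct a learner that does not know the input distribution, reaches that error up to $\eps$ from $m\ge\tilde O(K/\eps^2)$ examples, and reveals $\tilde O(K^2/(\eps^4m))$ nats on average. For binary labels we prove a lower bound that matches up to a factor of $\log^2(1/\eps)$.

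It follows that every learning algorithm can be replaced by one whose leakage does not depend on the size of the domain. It also follows that the average information complexity of agnostically learning classes of VC-dimension $d$ is $\tilde\Theta(d^2/(\eps^4m))$. For proper learners it is unbounded, already when $d=1$.
\end{abstract}

\section{Introduction}

This paper is about the following question:
\begin{center}
does learning imply compression when the labels are arbitrary?
\end{center}
As in \citet{XR} and \citet{BMNSY}, compression is measured by the mutual information $I(S;A(S))$ between a sample $S$ of $m$ examples and the output of a learner $A$. The target and the input distribution are held fixed, so this quantity counts what the output remembers about the particular examples.

In the worst case the answer is negative even for thresholds. This was shown for proper consistent learners by \citet{BMNSY} and \citet{NSY}, and for all learners by \citet{LM}. The answer changes when the target is drawn from a prior.

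\begin{theorem}[\citealp{NY}]\label{thm:NY}
For every prior on a class of VC-dimension $d$ there is a proper learner with empirical error at most $\eps$ that, under every input distribution, reveals $O(d\log(2/\eps))$ bits on average over the prior.
\end{theorem}

Nachum and Yehudayoff derive this from a general principle: a low information learner that knows the input distribution can be traded for one that knows the prior. Their work leaves two matters open. The first, which they raise explicitly, is the non-realizable case. The second is the reach of the principle. Their minimax proof needs a good learner for every \emph{mixture} of i.i.d.\ distributions, and their construction of such learners uses both realizability and the VC-dimension.

We address both. Let $\opt_K$ be the least average error of a hypothesis that carries at most $K$ nats about the target. This hypothesis may be tailored to the input distribution, and may be computed from the target itself. Our main result (Theorem~\ref{thm:main}) is a single learner that comes within $\eps$ of $\opt_K$ under all input distributions, with
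\[
\text{average information}\ =\ \tilde O\!\left(\frac{K^2}{\eps^4 m}\right).
\]
There is no concept class in this statement, and the prior is arbitrary. Taking $K=O(n)$, the learner competes with every algorithm that reads $n$ labels. Taking $K=\tilde O(d)$, it agnostically learns all classes of VC-dimension $d$ at once.

The bound is optimal up to logarithms, even for VC classes (Theorem~\ref{thm:lower}). A learner that knows the input distribution needs only $O(K^2/(\eps^2m))$ nats. So the principle holds in general, at the price of a factor $\tilde\Theta(\eps^{-2})$. For agnostic learning of VC classes with excess error $\eps$, the resulting picture is as follows.

\begin{center}
\begin{tabular}{lll}
\hline
the learner knows & information & source\\
\hline
nothing & unbounded & \citet{LM}\\
the input distribution & $\tilde O(d^2/(\eps^2m))$ & Gibbs learner on a net\\
the prior & $\tilde\Theta(d^2/(\eps^4m))$ & Theorems~\ref{thm:main} and~\ref{thm:lower}\\
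the prior, and is proper & unbounded & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\end{center}

\subsection*{Related Work}

\subsubsection*{Information Complexity}
In the worst case, a binary class can be learned with bounded information exactly when its Littlestone dimension is finite \citep{LM,PNG}. Conditioning on a supersample gives smaller measures, which are bounded independently of the domain for all VC classes \citep{SZ}. For the evaluated version in the realizable case, \citet{HW} obtained the optimal bound $O(d)$. Bounds on these measures do not bound $I(S;A(S))$.

\subsubsection*{Learning with a Prior}
\citet{HKS} related Bayesian prediction to the information in the labels. Rate-distortion functions appear in the analysis of learning in \citet{Rag} and \citet{HK}. It is a standard idea to approximate the Bayes predictor by a vote of $\eps^{-2}$ posterior samples. The difficulty here is that the relevant posterior depends on the unknown input distribution, and estimating it reveals the sample.

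Our solution combines a new optimization over exchangeable couplings with known tools. These are stability from strong convexity \citep{BE}, leave-one-out bounds on information \citep{FS}, and entropic regularization at many scales \citep{AA}.

\subsubsection*{Memorization}
\citet{BBFST} and \citet{FKL} give tasks that can be solved from few examples, but only by memorizing an amount of information that grows with the dimension of the examples. In those tasks the target and the input distribution are correlated. Theorem~\ref{thm:main} shows that without such correlation, at fixed accuracy and with a fixed label set, a constant factor more data removes the dependence on the dimension.

Our lower bound uses the scheme of two data processing inequalities of \citet{FKL}. The log-Sobolev argument in Lemma~\ref{lem:fisher} appears, for Gaussian priors, in \citet{FLT}. The Ramsey argument in Lemma~\ref{lem:ramsey} adapts \citet{ALMM} and \citet{LM}.

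\section{Preliminaries}

\subsubsection*{Notation}
Information is measured in nats. The notations $O$ and $\Omega$ hide absolute constants. A tilde also hides powers of $\log(1/\eps)$, with the number of labels fixed. Throughout, $0<\eps\le1/2$. We write $\mu[\phi]$ for the expectation of $\phi$ under $\mu$.

\subsubsection*{Learning Theory}
The domain $\cX$ is finite, and no upper bound depends on its size. The label set $\cY$ has $q\ge2$ elements, and the loss is a function $\ell:\cY\times\cY\to[0,1]$. A \emph{target} $f$ assigns to each $x$ a distribution $f(\cdot|x)$ on labels. Given an input distribution $D$, the sample $S_f$ consists of $m$ independent pairs $(x,y)$ with $x\sim D$ and $y\sim f(\cdot|x)$. The error of $h:\cX\to\cY$ is $\err_f(h;D)=\E\,\ell(h(x),y)$.

A learner $A$ is a randomized map from samples to hypotheses. Inside a divergence, $A(S)$ denotes the law of the output given $S$. A learner is \emph{proper} for a class $\CC$ if its outputs lie in $\CC$. We set $\opt_\CC(f,D)=\min_{h\in\CC}\err_f(h;D)$.

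Statements about VC classes refer to $\cY=\{\pm1\}$ and the 0-1 loss. We use three facts about a class of VC-dimension $d\ge1$ \citep{Hau,SSBD}. It has at most $(en/d)^d$ patterns on $n\ge d$ points. Empirical risk minimization on $n$ examples has expected excess error $O(\sqrt{d/n})$. For every $D$ the class has an $\eps$-net of size $\exp(O(d\ln(2/\eps)))$ in the distance $\Pr_D[h\ne h']$.

\subsubsection*{Information Theory}
We use the chain rule, data processing, convexity of $\KL$, and the following standard facts \citep{PW}:
\begin{align}
&I(U;W)\le \E_U\,\KL(P_{W|U}\|Q)\quad\text{for every }Q,\label{eq:ref}\\
&\ln\nu[e^\phi]=\max_\mu\{\mu[\phi]-\KL(\mu\|\nu)\},\quad\text{attained at }\mu\propto\nu e^\phi,\label{eq:DV}\\
&|\mu[\phi]-\nu[\phi]|\le\sqrt{2\KL(\mu\|\nu)}\quad\text{if }|\phi|\le1,\label{eq:pinsker}\\
&\textstyle\sum_z(\sqrt{\mu(z)}-\sqrt{\nu(z)})^2\le\KL(\mu\|\nu).\label{eq:hell}
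\end{align}
We also use Hoeffding's lemma and inequality. The latter holds for sampling without replacement as well \citep{Hoe}.

Suppose that $S=(z_1,\dots,z_m)$ has independent entries, and let $S_{-i}$ omit $z_i$. Independence gives $I(z_i;A(S)|z_{<i})\le I(z_i;A(S)|S_{-i})$. So by \eqref{eq:ref}, for any learners $A_{-1},\dots,A_{-m}$,
\begin{equation}\label{eq:loo}
I(S;A(S))\le\sum_{i=1}^m\E\,\KL\big(A(S)\,\|\,A_{-i}(S_{-i})\big).
\end{equation}
The next lemma is a form of the Pythagorean inequality of \citet{Csi}.

\begin{lemma}\label{lem:pyth}
Let $G(\mu)=c(\mu)+\sum_l\tau_l\KL(\mu^{(l)}\|\pi_l)$ be finite on a convex set of distributions over a finite set. Here $c$ is convex, $\tau_l>0$, each $\mu^{(l)}$ is a marginal of $\mu$, and the $\pi_l$ are fixed. If $\nu$ minimizes $G$ on this set, then every $\mu$ in it satisfies
\[
G(\mu)-G(\nu)\ge\sum_l\tau_l\KL(\mu^{(l)}\|\nu^{(l)}).
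\]
\end{lemma}

\begin{proof}
Let $\nu_a=(1-a)\nu+a\mu$. Apply to each marginal the identity
\[
(1-a)\KL(\nu\|\pi)+a\KL(\mu\|\pi)-\KL(\nu_a\|\pi)=(1-a)\KL(\nu\|\nu_a)+a\KL(\mu\|\nu_a).
\]
This gives $G(\nu)\le G(\nu_a)\le(1-a)G(\nu)+aG(\mu)-a\sum_l\tau_l\KL(\mu^{(l)}\|\nu_a^{(l)})$. Rearrange, divide by $a$, and let $a\to0$.
\end{proof}

\subsubsection*{Average Complexity}
A \emph{prior} $\cP$ is a finitely supported distribution on targets. Under an input distribution $D$, a learner $A$ has
\begin{align*}
\text{\emph{average error}}\quad&\E_{f\sim\cP}\,\E\,\err_f(A(S_f);D),\\
\text{\emph{average information}}\quad&\E_{f\sim\cP}\,I(S_f;A(S_f)),\\
\text{\emph{description length} relative to }Q\quad&\E_{f\sim\cP}\,\E\,\KL(A(S_f)\|Q).
\end{align*}
Here $Q$ is a distribution on hypotheses. By \eqref{eq:ref}, the description length is at least the average information. If it equals $J$, then the output can be transmitted with $O(J+1)$ expected bits using shared samples from $Q$ \citep{HJMR}.

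Our benchmark is the distortion-rate function of the prior,
\[
\opt_K(\cP,D)=\min\big\{\E\,\err_f(h;D)\ :\ f\sim\cP,\ I(f;h)\le K\big\}.
\]
The minimum is over joint distributions of a target $f$ and a hypothesis $h$.

\section{Information Games without Realizability}

The results can be phrased as bounds on the value of a game.

\subsubsection*{The Agnostic Information Game}
\begin{itemize}
\item A prior $\cP$, a sample size $m$, and parameters $K,\eps$ are public.
\item Learner commits to an algorithm whose average error is at most $\opt_K(\cP,D)+\eps$ for every $D$.
\item Nature sees the algorithm and chooses $D$. The target is then drawn from $\cP$.
\item Learner pays the average information.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\cP$ be any prior and let $K>0$. Put $s=\ln(2eq)$ and $r=\lceil\log_2(s/\eps^2)\rceil$. For every $m\ge16sr^2K/\eps^2$ there are a learner $A$ and a distribution $Q$ such that, for every input distribution $D$,
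\begin{enumerate}
\item the average error is at most $\opt_K(\cP,D)+5\eps$;
\item the average information is at most $\dfrac{32s^2r^2K^2}{\eps^4m}$;
\item the description length relative to $Q$ is at most $2sK/\eps^2$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:main}. Two choices of $K$ are of particular interest.

\begin{corollary}\label{cor:main}
For every $D$, the learner of Theorem~\ref{thm:main} satisfies the following.
\begin{enumerate}
\item With $K=n\ln q$, its average error exceeds by at most $5\eps$ that of any algorithm that reads $n$ labels. That algorithm may know $D$, choose its queries adaptively, and reveal all its data.
\item With a suitable $K=O(d\ln(2/\eps))$, its average error is at most $\E_f\,\opt_\CC(f,D)+6\eps$, simultaneously for all classes $\CC$ of VC-dimension at most $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, the coins and the unlabeled data of the algorithm are independent of $f$. Given them, its output $h$ is a function of $n$ labels, so $I(f;h)\le n\ln q$. In the second case, let $h$ be the best hypothesis for $f$ in an $\eps$-net of $\CC$ under $D$. Then $I(f;h)$ is at most the logarithm of the size of the net.
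\end{proof}

These error guarantees are averages over the prior. For a given VC class we can make the guarantee hold for almost every individual target, at the cost of an additive term like the bound in Theorem~\ref{thm:NY}. The \emph{excess error} of $A$ on $f$ is $\E\,\err_f(A(S_f);D)-\opt_\CC(f,D)$.

\begin{theorem}\label{thm:most}
There is an absolute constant $C$ for which the following holds. Let $\CC$ have VC-dimension $d$, let $\cP$ be any prior, and let $K\ge d\ln(2/\eps)$ and $m\ge CK/\eps^2$. There is a learner such that, for every $D$,
\begin{enumerate}
\item every target satisfies $I(S_f;A(S_f))=O\big(K+K^2/(\eps^4m)\big)$;
\item with probability at least $1-e^{-K}$ over $f\sim\cP$, the excess error is $O(\eps)$;
\item under any other prior $\cP'$, the mean excess error is $O\big(\eps+\eps\,\KL(\cP'\|\cP)/K\big)$.
\end{enumerate}
\end{theorem}

This is proved in Section~\ref{sec:most}. The next theorem, proved in Section~\ref{sec:lower}, gives Nature's side of the game. It applies to both benchmarks.

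\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ for which the following holds. Let $d,m\ge1$ be integers, $\eps\le10^{-3}$ and $M>0$. There are a class $\CC$ of VC-dimension $d$ and a prior $\cP$ on deterministic binary targets with the following property. If a learner with $m$ examples has, for every $D$, average error at most
\[
\max\{\opt_d(\cP,D),\ \E_f\,\opt_\CC(f,D)\}+\eps,
\]
then
\begin{enumerate}
\item for some $D$, its average information is at least $cd^2/(\eps^4m)$;
\item for every $Q$ there is a $D$ under which its description length is at least $cd/\eps^2$;
\item if it is proper for $\CC$, then for some $D$ its average information is at least $M$.
\end{enumerate}
\end{theorem}

For binary labels, integer $K$, and $m$ as in Theorem~\ref{thm:main}, the value of the game under the hardest prior is therefore $K^2/(\eps^4m)$, up to a factor of $O(\log^2(1/\eps))$. The optimal description length is $\Theta(K/\eps^2)$, with no logarithmic gap.

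\begin{remark}
Up to logarithms, agnostic learning of VC classes passes through three stages. At $m=d/\eps^2$ learning becomes possible, but may require revealing a constant amount per example. At $m=d/\eps^3$ the generalization bound $\sqrt{I/m}$ of \citet{XR} can certify accuracy $\eps$. At $m=d/\eps^4$ the information drops to the level $d$ of Theorem~\ref{thm:NY}.
\end{remark}

\subsection*{Stability}
The third item of Theorem~\ref{thm:most} allows the prior to be wrong by $K$ nats. In particular, the true prior may exceed the assumed one by a factor of $e^K$. Since $\cP'$ may depend on $D$, this item also relaxes independence. If $(f,D)$ is a random pair with $f\sim\cP$ and $I(f;D)\le K$, then averaging over $D$ shows that the mean excess error is still $O(\eps)$. The information bound is unaffected, because it holds for every target.

\section{The Exchangeable Learner}\label{sec:main}

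Let $h$ attain $\opt_K$. Imagine drawing $k\approx\eps^{-2}$ further targets from the posterior given $h$. Their vote would be nearly as good as $h$. The learner cannot do this, because the choice of $h$ depends on $D$. However, the true target and its copies would form an \emph{exchangeable} family whose members tend to agree. The learner can search for such a family directly, using only the unlabeled sample.

Exchangeability is used twice. It turns agreement among the copies into accuracy on the true target. It also makes a few copies representative of all of them, and this makes the search stable.

\subsubsection*{The Construction}
A \emph{table} is a function $F:\cX\times\{0,\dots,m\}\to\cY$. Draw $f\sim\cP$, and then draw all entries $F(x,i)\sim f(\cdot|x)$ independently. Let $\pi$ be the law of $F$. We realize the labels of the sample as $y_i=F(x_i,i)$, and the label of a test point $x$ as $F(x,0)$. The table is independent of $x_1,\dots,x_m$.

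Let $k=2^r$, so that $s/\eps^2\le k<2s/\eps^2$. Let $\cM$ be the set of laws $\mu$ of $k$ tables $(F_1,\dots,F_k)$ such that
\begin{itemize}
\item $\mu$ is invariant under permutations of the tables;
\item each table has law $\pi$;
\item $\KL(\mu\|\pi^k)\le kK$.
\end{itemize}
This set is convex and compact, and contains $\pi^k$. Write $\mu^{(l)}$ for the law of the first $2^l$ tables. Define
\[
B(\mu,\nu)=\sum_{l=1}^r\tau_l\,\KL(\mu^{(l)}\|\nu^{(l)}),\qquad \tau_l=\frac{\eps w_l}{2^lK},
\]
where $w_r=1/2$ and $w_l=1/(2r)$ for $l<r$. Note that $\sum_lw_l\le1$ and $\sum_l1/w_l\le2r^2$.

For a cell $z=(x,i)$, the disagreement among the first $2^l$ tables is
\[
\phi_z^{(l)}=\min_{y\in\cY}\ 2^{-l}\sum_{j\le2^l}\ell(y,F_j(z)),\qquad\text{and we put }\phi_z=\phi_z^{(r)}.
\]
Given $x_1,\dots,x_m$ and a set $U\subseteq[m]$, let $\mu_U$ minimize over $\cM$ the function
\[
G_U(\mu)=\frac1m\sum_{i\in U}\mu[\phi_{(x_i,i)}]+B(\mu,\pi^k).
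\]
A minimizer exists by continuity, and it is unique by Lemma~\ref{lem:pyth}.

The learner $A_U$ draws $F_2,\dots,F_k$ from $\mu_U$ conditioned on $F_1(x_i,i)=y_i$ for all $i\in U$. It outputs the vote of the second half of the tables,
\begin{equation}\label{eq:vote}
W(x)=\arg\min_{y\in\cY}\sum_{j>k/2}\ell(y,F_j(x,0)),
\end{equation}
with ties broken in a fixed order. On label sequences of probability zero its output is arbitrary. Our learner is $A=A_{[m]}$. We use the subscript $-i$ for $U=[m]\setminus\{i\}$, and write $\mu_*=\mu_{[m]}$ and $G=G_{[m]}$.

\begin{lemma}\label{lem:local}
Under $\mu_U$, the conditional law of $(F_2,\dots,F_k)$ given $F_1$ depends only on the entries $F_1(x_i,i)$ with $i\in U$. Moreover, $\mu_{-i}[\phi_{(x,i)}]=\mu_{-i}[\phi_{(x,0)}]$ for every $x$.
\end{lemma}

\begin{proof}
Let $o_j$ be the restriction of $F_j$ to the cells $(x_i,i)$ with $i\in U$. Resample each $F_j$ independently from $\pi(\cdot|o_j)$. This operation preserves exchangeability, the marginals, and the first term of $G_U$. It fixes every power of $\pi$, so by data processing it increases none of the divergences. By uniqueness it fixes $\mu_U$. Therefore
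\[
\mu_U(F_1,\dots,F_k)=\mu_U(o_1,\dots,o_k)\prod_j\pi(F_j|o_j).
\]
Dividing by $\pi(F_1)=\pi(o_1)\pi(F_1|o_1)$ proves the first claim.

Next, swap the cells $(x,i)$ and $(x,0)$ for all $x$, in all tables. This preserves $\pi$, $\cM$ and $G_{-i}$, so it fixes $\mu_{-i}$.
\end{proof}

By the lemma, given $x_1,\dots,x_m$, \emph{the true table and the $k-1$ tables drawn by $A_U$ have joint law $\mu_U$}.

\subsubsection*{The Effect of One Example}
Fix a cell $z$, and for $1\le l\le r$ let
\[
\Delta_l=\max_{y}\Big|2^{-(l-1)}\sum_{j\le2^{l-1}}\ell(y,F_j(z))-2^{-l}\sum_{j\le2^l}\ell(y,F_j(z))\Big|.
\]
Under any $\mu\in\cM$, the first $2^{l-1}$ tables are distributed as a random half of the first $2^l$. Hoeffding's inequality without replacement gives $\Pr[\Delta_l^2>a]\le2qe^{-2^la}$. Integrating the smaller of this bound and $1$ yields
\begin{equation}\label{eq:half}
\mu[\Delta_l^2]\le(\ln(2q)+1)2^{-l}=s2^{-l}.
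\end{equation}

\begin{lemma}\label{lem:chain}
Let $V=8sr^2K/\eps$. For all $\mu,\nu\in\cM$ and every cell $z$,
\[
|\mu[\phi_z]-\nu[\phi_z]|\le\sqrt{V\cdot B(\mu,\nu)}.
\]
\end{lemma}

\begin{proof}
The variable $\phi_z^{(0)}$ depends only on $F_1$, so it has the same mean under both laws. The increment $T_l=\phi_z^{(l)}-\phi_z^{(l-1)}$ depends only on the first $2^l$ tables, and $|T_l|\le\Delta_l$. Write
\[
\mu^{(l)}-\nu^{(l)}=\big(\sqrt{\mu^{(l)}}+\sqrt{\nu^{(l)}}\big)\big(\sqrt{\mu^{(l)}}-\sqrt{\nu^{(l)}}\big).
\]
The Cauchy--Schwarz inequality, \eqref{eq:hell} and \eqref{eq:half} give
\[
|\mu[T_l]-\nu[T_l]|^2\le2\big(\mu[T_l^2]+\nu[T_l^2]\big)\KL(\mu^{(l)}\|\nu^{(l)})\le4s2^{-l}\,\KL(\mu^{(l)}\|\nu^{(l)}).
\]
Sum the increments and apply Cauchy--Schwarz again:
\[
|\mu[\phi_z]-\nu[\phi_z]|^2\le B(\mu,\nu)\sum_l\frac{4s2^{-l}}{\tau_l}=B(\mu,\nu)\,\frac{4sK}{\eps}\sum_l\frac1{w_l}\le V\cdot B(\mu,\nu).\qedhere
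\]
\end{proof}

\begin{lemma}\label{lem:stable}
For all $x_1,\dots,x_m$, every $i$ and every cell $z$,
\[
B(\mu_*,\mu_{-i})\le V/m^2\qquad\text{and}\qquad|\mu_*[\phi_z]-\mu_{-i}[\phi_z]|\le V/m.
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:pyth}, then $G(\mu_*)\le G(\mu_{-i})$, and then Lemma~\ref{lem:chain}:
\[
B(\mu_*,\mu_{-i})\le G_{-i}(\mu_*)-G_{-i}(\mu_{-i})\le\frac{\mu_{-i}[\phi_{(x_i,i)}]-\mu_*[\phi_{(x_i,i)}]}m\le\frac{\sqrt{V\cdot B(\mu_*,\mu_{-i})}}m.
\]
The first inequality shows that $B(\mu_*,\mu_{-i})$ is finite, so the first claim follows. Lemma~\ref{lem:chain} then gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Information.} Apply \eqref{eq:loo} for each $f$, and average over $f$. Fix $x_1,\dots,x_m$. By Lemma~\ref{lem:local} and data processing, the $i$th term is at most
\[
\E_{F_1\sim\pi}\KL\big(\mu_*(\cdot|F_1)\,\|\,\mu_{-i}(\cdot|F_1)\big)=\KL(\mu_*\|\mu_{-i})\le\frac V{\tau_rm^2}.
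\]
The equality holds because $F_1$ has law $\pi$ under both measures. The sum over $i$ is at most
\[
\frac{V}{\tau_rm}=\frac{16sr^2K^2k}{\eps^2m}\le\frac{32s^2r^2K^2}{\eps^4m}.
\]

\emph{Description length.} Let $Q$ be the law of \eqref{eq:vote} under $\pi^k$. In the same way, the description length is at most $\E\,\KL(\mu_*\|\pi^k)\le kK\le2sK/\eps^2$.

\emph{Error.} Fix a test point $x$. Let $a_1(y)$ and $a_2(y)$ be the averages of $\ell(y,F_j(x,0))$ over the first and the second half of the tables. Each is within $\Delta_r$ of the average over all the tables. Since $W(x)$ minimizes $a_2$,
\[
a_1(W(x))\le\min_ya_2(y)+2\Delta_r\le\phi_{(x,0)}+3\Delta_r.
\]
The prediction depends only on the second half. By exchangeability, $\mu_*[a_1(W(x))]$ therefore equals $\mu_*[\ell(W(x),F_1(x,0))]$, which is the expected loss at $x$. By \eqref{eq:half},
\begin{equation}\label{eq:err1}
\text{average error}\le\E\,\mu_*[\phi_{(x,0)}]+3\eps,
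\end{equation}
where $x,x_1,\dots,x_m$ are independent draws from $D$.

The law $\mu_{-i}$ does not depend on $x_i$. So Lemma~\ref{lem:local} gives $\E\,\mu_{-i}[\phi_{(x,0)}]=\E\,\mu_{-i}[\phi_{(x_i,i)}]$. Apply Lemma~\ref{lem:stable} to both sides and average over $i$:
\begin{equation}\label{eq:err2}
\E\,\mu_*[\phi_{(x,0)}]\le\E\,G(\mu_*)+2V/m\le\E\,G(\mu_*)+\eps.
\end{equation}

It remains to exhibit a good member of $\cM$. Let $(f,h)$ attain $\opt_K(\cP,D)$, and generate a table $F$ from $f$ with fresh randomness. Then $I(F;h)\le K$. Let $\nu$ be the law of $k$ tables that, given $h$, are drawn independently from the conditional law of $F$. This law is exchangeable and has marginals $\pi$. By convexity,
\[
\KL(\nu^{(l)}\|\pi^{2^l})\le2^lI(F;h)\le2^lK.
\]
Hence $\nu\in\cM$ and $B(\nu,\pi^k)\le\eps$. Choosing $y=h(x_i)$ in the definition of $\phi$ gives $\E\,\nu[\phi_{(x_i,i)}]\le\opt_K$. Thus $\E\,G(\mu_*)\le\E\,G(\nu)\le\opt_K+\eps$. Together with \eqref{eq:err1} and \eqref{eq:err2}, this completes the proof.
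\end{proof}

\subsection*{Known Distributions and Privacy}
Two further statements follow from standard properties of the Gibbs learner \citep{MT,XR}.

\begin{corollary}
A learner that knows $D$ can reach average error $\opt_K+2\eps$ with information $K^2/(8\eps^2m)$, for every $m\ge K/\eps^2$. Without knowing $D$, a purely $\alpha$-differentially private learner can reach average error $\opt_K+7\eps$, for every $m\ge4sK/(\eps^3\min\{\alpha,\eps\})$.
\end{corollary}

\begin{proof}
The Gibbs learner outputs $h$ with probability proportional to $Q(h)\exp(-\frac\lambda m\sum_i\ell(h(x_i),y_i))$. It is $(2\lambda/m)$-differentially private. One example tilts the output law by an exponent of range $\lambda/m$, which costs a divergence of at most $\lambda^2/(8m^2)$. By \eqref{eq:loo}, the information is at most $\lambda^2/(8m)$. The expected gap between true and empirical error is then at most $\sqrt{I/(2m)}\le\lambda/(4m)$ \citep{XR}. By \eqref{eq:DV}, for any distributions $Q_f$ with $\E_f\KL(Q_f\|Q)\le J$, the average error is at most
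\[
\E_f\,\E_{h\sim Q_f}\err_f(h;D)+J/\lambda+\lambda/(4m).
\]
Set $\lambda=J/\eps$. For the first claim, let $Q_f$ and $Q$ be the conditional and marginal laws of the $h$ attaining $\opt_K$, and let $J=K$. For the second, take $A$ and $Q$ from Theorem~\ref{thm:main}, with any admissible sample size. Let $Q_f$ be the law of $A(S_f)$, and let $J=2sK/\eps^2$.
\end{proof}

In particular, on average over any prior, every VC class can be learned agnostically with pure differential privacy, from a number of examples that is independent of the domain. In the worst case this fails even for approximate privacy \citep{ALMM}.

\section{Learning Almost Every Target}\label{sec:most}

The learner for Theorem~\ref{thm:most} first finds a good $h\in\CC$, with no regard for information. It then replaces $h$ by a vote that almost no target finds worse than $h$. Relabeling data by a hidden hypothesis is an idea of \citet{BNS}. The replacement is in the spirit of \citet{TTV} and of defensive forecasting \citep{VTS}, and it is computed by regularized dual averaging \citep{Xiao}.

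Identify a binary target with its mean function $f:\cX\to[-1,1]$, so that $\err_f(h;D)=(1-\E_x f(x)h(x))/2$. For a distribution $\mu$ on the support of $\cP$, let $\bar\mu(x)=\E_{g\sim\mu}g(x)$. Put $\lambda=K/\eps$ and $\kappa(\mu)=\KL(\mu\|\cP)/\lambda$.

In this section $k$ is the least odd integer with $k\ge\eps^{-2}$. Let $\psi(a)$ be the expected majority of $k$ independent signs of mean $a$. The function $\psi$ is nondecreasing, so its antiderivative $\Psi$ is convex. Hoeffding's inequality gives
\begin{equation}\label{eq:psi}
|a|-a\psi(a)\le2|a|e^{-ka^2/2}\le2/\sqrt k\le2\eps.
\end{equation}

The learner works in three steps.
\begin{enumerate}
\item Take the first $n_0=O(d/\eps^2)$ examples, enough for expected excess error $\eps$. Using only their inputs, choose a set $\CC_0\subseteq\CC$ with one hypothesis for each pattern. Let $h\in\CC_0$ minimize the empirical error. Note that $\ln|\CC_0|=O(K)$.
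\item Let $x_1,\dots,x_n$ be the remaining inputs, where $n\ge m/2$. Put $a_t=t(t+1)/2$. For $t=1,\dots,n$ define
\[
\mu_t(g)\propto\cP(g)\exp\Big(\frac\lambda{a_t}\sum_{i<t}i\,u_i(g)\Big),\qquad u_t(g)=g(x_t)\big(h(x_t)-\psi(\bar\mu_t(x_t))\big).
\]
\item Choose $t$ with probability $p_t=t/a_n$, and draw $g_1,\dots,g_k$ independently from $\mu_t$. Round each $g_j(x)$ independently to a sign with that mean. Output the pointwise majority $W$.
\end{enumerate}

\begin{lemma}\label{lem:regret}
For every $h$, all $x_1,\dots,x_n$ and every $\mu$,
\[
\sum_tp_t\,\mu[u_t]-\kappa(\mu)\le\sum_tp_t\big(\mu_t[u_t]-\kappa(\mu_t)\big)+\frac{8\lambda}n.
\]
\end{lemma}

\begin{proof}
Let $\Phi_t=\max_\mu\{\sum_{i\le t}i\,\mu[u_i]-a_t\kappa(\mu)\}$, with $\Phi_0=0$. By \eqref{eq:DV},
\[
\Phi_t=\Big(\sum_{i<t}i\,\mu_t[u_i]-a_t\kappa(\mu_t)\Big)+\frac{a_t}\lambda\ln\mu_t\big[e^{\lambda tu_t/a_t}\big].
\]
The first term is at most $\Phi_{t-1}-t\kappa(\mu_t)$. Since $|u_t|\le2$, Hoeffding's lemma bounds the second by $t\mu_t[u_t]+2\lambda t^2/a_t\le t\mu_t[u_t]+4\lambda$. Sum over $t$ and divide by $a_n$.
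\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:most}]
\emph{Error.} By \eqref{eq:psi}, $\mu_t[u_t]\le2\eps$. So Lemma~\ref{lem:regret} and \eqref{eq:DV} give, for every fixed $h$ and all $x_1,\dots,x_n$,
\begin{equation}\label{eq:mgf}
\E_{f\sim\cP}\exp\Big(\lambda\sum_tp_tu_t(f)\Big)\le\exp(2\lambda\eps+8\lambda^2/n)=e^{O(K)}.
\end{equation}
Let $e_h(f)$ be the expectation of $\sum_tp_tu_t(f)$ over $x_1,\dots,x_n$. The point $x_t$ is independent of $\mu_t$, and $W(x)$ has mean $\psi(\bar\mu_t(x))$ given the chosen $\mu_t$. Therefore
\[
e_h(f)=2\big(\E[\err_f(W;D)\mid h]-\err_f(h;D)\big).
\]
By Jensen's inequality and \eqref{eq:mgf}, $\E_f\,e^{\lambda e_h(f)}\le e^{O(K)}$ for each fixed $h$.

Let $\bar e(f)=\E_{\CC_0}\max_{h\in\CC_0}e_h(f)$. The excess error on $f$ is at most $\eps+\bar e(f)/2$. The law of $\CC_0$ does not depend on $f$, so
\[
\E_f\,e^{\lambda\bar e(f)}\le\E_{\CC_0}\sum_{h\in\CC_0}\E_f\,e^{\lambda e_h(f)}\le e^{O(K)}.
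\]
Since $\lambda=K/\eps$, the second item follows from Markov's inequality and the third from \eqref{eq:DV}.

\emph{Information.} Fix $f$ and $D$. For $h\in\CC$, let $\nu_h$ minimize
\[
G_h(\mu)=\E_{x\sim D}\big[\Psi(\bar\mu(x))-\bar\mu(x)h(x)\big]+\kappa(\mu).
\]
Let $N$ be an $\eps^3$-net of $\CC$ under $D$ with $\ln|N|=O(K)$. Let $h'\in N$ be a point nearest to the hypothesis $h$ of the first step. The functions $G_h$ and $G_{h'}$ differ by at most $2\eps^3$. By convexity of $\Psi$,
\[
G_h(\mu_t)-G_h(\nu_{h'})\le\E_{x_t}\big[\nu_{h'}[u_t]-\mu_t[u_t]\big]+\kappa(\mu_t)-\kappa(\nu_{h'}).
\]
Average over $t$ and the sample. By Lemma~\ref{lem:regret}, the right side averages to at most $8\lambda/n$. Lemma~\ref{lem:pyth} now gives
\[
\E\,\KL(\mu_t\|\nu_{h'})\le\lambda\,\E\big[G_{h'}(\mu_t)-G_{h'}(\nu_{h'})\big]\le8\lambda^2/n+4\lambda\eps^3.
\]
Apply \eqref{eq:ref} to $(g_1,\dots,g_k)$, using as reference the uniform mixture of the product measures $\nu_{h''}^k$ over $h''\in N$. We obtain
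\[
I(S_f;W)\le\ln|N|+k\big(8\lambda^2/n+4\lambda\eps^3\big)=O\big(K+K^2/(\eps^4m)\big).\qedhere
\]
\end{proof}

\section{Nature's Strategy}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Each input will have a hidden side, left or right, and accurate prediction will require recognizing it. The side can be read from a position on a line, but this means learning a threshold, which costs unbounded information. It can also be read from a long vector with a faint bias, at the cost stated in the theorem. A proper learner has only the first option.

We use two classical inequalities.
\begin{itemize}
\item \emph{Strong data processing} \citep{AG,PW}. Let $z$ be uniform in $\{\pm1\}^n$. Obtain $v$ by flipping each coordinate independently with probability $(1-\rho)/2$. If $Y$ and $v$ are independent given $z$, then $I(Y;v)\le\rho^2I(Y;z)$.
\item \emph{Log-Sobolev inequality.} For $u$ uniform in $[-1,1]^n$ and smooth $p>0$,
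\[
\E[p\ln p]-\E[p]\ln\E[p]\le\tfrac12\E\big[p\,\|\nabla\ln p\|^2\big].
\]
This follows from the Gaussian inequality of \citet{Gross}, because $u$ is the image of a standard Gaussian vector under a coordinatewise $1$-Lipschitz map.
\end{itemize}

The second inequality shows that one cannot learn about a bias without also learning about the noise in the observations.

\begin{lemma}\label{lem:fisher}
Let $u$ be uniform in $[-1,1]^n$ and let $0<\rho\le1/2$. Given $u$, let $Z$ be an $a\times n$ matrix of independent signs with $\E Z_{ij}=\rho u_j$. If $W$ takes finitely many values and depends on $u$ only through $Z$, then $I(u;W)\le4\rho^2a\,I(Z;W|u)$.
\end{lemma}

\begin{proof}
Assume $a\ge1$, as otherwise both sides vanish. For each possible value $w$, the function $p_w(u)=\Pr[W=w|u]$ is a positive polynomial. Differentiating gives
\[
\nabla\ln p_w(u)=\E[\xi\mid u,w],\qquad\text{where }\xi_j=\sum_i\frac{\rho Z_{ij}}{1+\rho u_jZ_{ij}}.
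\]
Given $u$, the summands are independent, centered, and at most $2\rho$ in absolute value. Hence $\ln\E[e^{\langle\theta,\xi\rangle}|u]\le2\rho^2a\|\theta\|^2$. Apply \eqref{eq:DV} and optimize over $\theta$ to get
\[
\|\nabla\ln p_w(u)\|^2\le8\rho^2a\,\KL(P_{Z|u,w}\|P_{Z|u}).
\]
Now sum the log-Sobolev inequality for $p_w$ over $w$. The left sides add up to $I(u;W)$, and the right sides to at most $4\rho^2a\,I(Z;W|u)$.
\end{proof}

\subsubsection*{The Construction}
We may assume that $M\ge\max\{d^2/(\eps^4m),\,d/\eps^2\}$. Put $\rho=16\eps$ and $\gamma=1/(192m)$. Choose an integer $n$ and an even integer $L$ so that
\begin{equation}\label{eq:params}
\sqrt{2^m/n}\le\rho/32,\qquad 4m\sqrt{M/L}+3m^22^{-L/2}\le1/64.
\end{equation}
The domain is $[d]\times[N]\times\{\pm1\}^n$, where $N$ is chosen below. A point $(b,t,v)$ has a \emph{block} $b$, a \emph{position} $t$ and a \emph{vector} $v$.

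For each $\theta\in\{0,\dots,N\}^d$, the class $\CC$ contains the function that equals $+1$ exactly when $t>\theta_b$. Its VC-dimension is $d$. The prior is uniform on the $n$ targets $f_j(b,t,v)=v_j$.

Fix a learner, with output $W=A(S)$. Let $\bar W(b,t)$ be the average of $W(b,t,v)$ over uniform $v$, and let
\[
\beta(S,b,t)=\E[\bar W(b,t)\mid S].
\]
Write $S=((b_i,t_i,v^i),y_i)_{i\le m}$. When $t_1,\dots,t_m,t$ are distinct, the \emph{type} of $(S,b,t)$ consists of their relative order, together with $b$ and all the triples $(b_i,v^i,y_i)$.

An $(m+1)$-subset of $[N]$ and a type determine $(S,b,t)$. Color each such subset by the list of the values $\lfloor\beta/\gamma\rfloor$ over all types. The number of colors is bounded independently of $N$ and of the learner. By Ramsey's theorem, we can choose $N$ so that every learner has a monochromatic set $H$ of size $2^{L+1}$. For distinct positions in $H$, the value of $\beta$ is within $\gamma$ of a number $\beta^*\in[-1,1]$ that depends only on the type.

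Let $T$ consist of the elements of even rank in $H$. Identify $T$, in increasing order, with $\{0,1\}^L$. The \emph{side} $\chi(t)$ is $-1$ if the first bit of $t$ is $0$, and $+1$ otherwise. For $u\in[-1,1]^{d\times n}$, define $D_u$ as follows. The block is uniform in $[d]$, and the position is independent and uniform in $T$. Given both, the coordinates of $v$ are independent, with
\[
\E\,v_j=\rho\,\chi(t)\,u_{bj}.
\]

Let $u\in[-1,1]^{d\times n}$ and $J\in[n]$ be independent and uniform. Draw $S$ from $D_u$ with target $f_J$, and draw a test point $(b,t,v)$ from $D_u$. Set
\[
\cI=I(S;W\mid u,J).
\]
This is the mean over $u$ of the average information under $D_u$. We first show that when $\cI$ is bounded, the learner cannot read the side from the position.

\begin{lemma}\label{lem:ramsey}
If $\cI\le M$, then $\E_S\big|\E_{t\in T}\,\chi(t)\beta(S,b,t)\big|\le1/32$ for every $b$.
\end{lemma}

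\begin{proof}
Let $E$ be the event that the prefixes of length $L/2$ of $t_1,\dots,t_m$ are distinct. It fails with probability at most $m^22^{-L/2}$. On $E$, the value $\beta^*$ is a step function of $t$. Let $\delta_i$ be its jump at $t_i$. Since $\chi$ has mean zero, we may subtract the value of the leftmost step, and so on $E$,
\begin{equation}\label{eq:steps}
\big|\E_t\,\chi(t)\beta(S,b,t)\big|\le\sum_i|\delta_i|+\gamma+2m2^{-L}.
\end{equation}
The last term accounts for $t\in\{t_1,\dots,t_m\}$.

Fix $i$. Let $O$ consist of $u$, $J$, and all of $S$ except the last $L/2$ bits of $t_i$. Given $O$, these bits are uniform, because $v^i$ depends on $t_i$ only through its first bit. Also, $O$ determines whether $E$ holds, and on $E$ it determines $\delta_i$.

Let $L/2<l\le L$. Condition on $O$ and on the first $l-1$ bits of $t_i$. Let $I_l$ be the mutual information between $W$ and the $l$th bit under this conditioning. Some $t'\in H\setminus T$ separates the two halves of the remaining candidates for $t_i$. On $E$, no other sample position lies between $t'$ and $t_i$. So the conditional means of $\bar W(b,t')$ for the two values of the bit differ by at least $|\delta_i|-2\gamma$.

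View the bit as a sign, and apply \eqref{eq:pinsker} to its product with $\bar W(b,t')$. This gives $|\delta_i|\le2\gamma+\sqrt{8I_l}$ on $E$. By the chain rule, $\sum_l\E I_l=I(t_i;W|O)\le\cI$. Averaging over $l$ and using concavity,
\[
\E\big[|\delta_i|\,1_E\big]\le2\gamma+4\sqrt{\cI/L}.
\]
By \eqref{eq:steps}, the quantity in the lemma is at most $4m\sqrt{M/L}+3m\gamma+3m^22^{-L/2}\le1/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The output depends on $(u,J)$ only through $S$. Together with \eqref{eq:ref}, this gives, for every $Q$,
\begin{equation}\label{eq:len}
\E\,\KL(A(S)\|Q)\ge I(S;W)=I(u,J,S;W)\ge\cI.
\end{equation}
If $\cI>M$, all three conclusions follow by choosing suitable values of $u$. Assume from now on that $\cI\le M$.

\emph{Step 1: the learner correlates with the target.} Given $u$ and $J$, consider a hypothesis in $\CC$ that in block $b$ agrees with $\chi$ if $u_{bJ}>0$, and is constant otherwise. Its correlation with $f_J$ under $D_u$ is $\frac\rho d\sum_b\max\{u_{bJ},0\}$, which has mean $\rho/4$. For fixed $u$ this hypothesis takes at most $2^d$ values, so it is admissible for $\opt_d$ as well. The assumption on the learner therefore gives
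\begin{equation}\label{eq:s1}
\E[W(b,t,v)\,v_J]\ge\rho/4-2\eps=\rho/8.
\end{equation}

\emph{Step 2: the learner correlates with the side.} Let $\Gamma$ be the set of indices $j$ with $v^i_j=y_i$ for all $i$. Given $u$ and $S$, the index $J$ is uniform in $\Gamma$, and is independent of $W$ and of the test point. So in \eqref{eq:s1} we may replace $v_J$ by the average of $v_j$ over $j\in\Gamma$.

Given $S$, the columns of $u$ are independent. Those indexed by $\Gamma$ are identically distributed, since their observations coincide. Let $\sigma_b(S)\in[-1,1]$ be the common value of $\E[u_{bj}|S]$ for $j\in\Gamma$. Given $(S,b,t)$, the signs $v_j$ with $j\in\Gamma$ are independent with mean $\rho\chi(t)\sigma_b(S)$. Their average thus deviates from this mean by at most $|\Gamma|^{-1/2}$ in expectation.

The vectors $v^1,\dots,v^m$ split $[n]$ into at most $2^m$ classes, and $\Gamma$ is the class of a uniform index. Hence $\E[1/|\Gamma|]\le2^m/n$. Dividing \eqref{eq:s1} by $\rho$ and using \eqref{eq:params},
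\begin{equation}\label{eq:s2}
\E[\sigma_b(S)\,\chi(t)\,W(b,t,v)]\ge\tfrac18-\tfrac1{32}=\tfrac3{32}.
\end{equation}
On the other hand, Lemma~\ref{lem:ramsey} gives
\begin{equation}\label{eq:s3}
\E[\sigma_b(S)\,\chi(t)\,\bar W(b,t)]\le\tfrac1{32}.
\end{equation}
A proper learner has $W=\bar W$, which is impossible. So a proper learner has $\cI>M$, and the third item follows.

\emph{Step 3: the output is informative about $u$.} Let $R$ consist of $J$ and the blocks and positions of the sample. It is independent of $u$. Let $u_b$ be the $b$th row of $u$. Let $I_b(R)$ be the mutual information between $u_b$ and $W$ given the value of $R$, and put
\[
\Lambda=\E_R\,\frac1d\sum_b\sqrt{I_b(R)}.
\]
Let $\omega_b$ be a sign with mean $\sigma_b(S)$, drawn with fresh randomness. It can replace $\sigma_b(S)$ in \eqref{eq:s2} and \eqref{eq:s3}.

Fix $R$, $b$ and $t$. We can generate $\chi(t)v$ by drawing independent signs $z_j$ with means $u_{bj}$, and flipping each with probability $(1-\rho)/2$. Averaged over $u$, both $z$ and $v$ are uniform. By strong data processing, under this conditioning,
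\[
I(W,\omega_b;v)\le\rho^2I(W,\omega_b;u_b)\le\rho^2\big(I_b(R)+\ln2\big).
\]
So by \eqref{eq:pinsker}, the means of $\omega_bW(b,t,v)$ and $\omega_b\bar W(b,t)$ differ by at most $\rho\sqrt{2I_b(R)}+\rho\sqrt{2\ln2}$. The last term is less than $1/32$. Subtracting \eqref{eq:s3} from \eqref{eq:s2} now gives $\sqrt2\,\rho\Lambda\ge1/32$, that is,
\begin{equation}\label{eq:s4}
\Lambda^2\ge2^{-11}\rho^{-2}.
\end{equation}
The rows of $u$ are independent, so
\[
I(u,J,S;W)\ge I(u;W|R)\ge\E_R\sum_bI_b(R)\ge d\Lambda^2.
\]
With \eqref{eq:len} and \eqref{eq:s4}, this proves the second item.

\emph{Step 4: the output is informative about the noise.} Fix $R$. Let $m_b$ be the number of examples in block $b$. Let $Z_b$ be the matrix whose rows are the vectors $\chi(t_i)v^i$ of these examples. The pairs $(u_b,Z_b)$ are independent, and $Z=(Z_1,\dots,Z_d)$ determines $S$. Let $I'_b(R)$ be the value of $I(Z_b;W|u_b)$ given $R$. Lemma~\ref{lem:fisher} gives
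\[
I_b(R)\le4\rho^2m_b\,I'_b(R).
\]
By independence of the pairs, $I(Z_b;W|u_b)\le I(Z_b;W|u,Z_1,\dots,Z_{b-1})$. Hence
\[
\E_R\sum_bI'_b(R)\le I(Z;W|u,R)\le\cI.
\]
Since $\sum_bm_b=m$, the Cauchy--Schwarz inequality gives $\Lambda\le2\rho\sqrt{m\cI}/d$. By \eqref{eq:s4},
\[
\cI\ge2^{-13}\frac{d^2}{\rho^4m}.
\]
As $\rho=16\eps$, this proves the first item.
\end{proof}

\section{Discussion}

On average over a prior, learning implies compression without realizability and without a concept class. The assumption that remains is that the input distribution carries little information about the target. Under it, the information needed is governed by the distortion-rate function of the prior, the accuracy, and the sample size.

The non-realizable case differs from the realizable one in two ways. The learner must leave the class, and it may have to describe the input distribution in much more detail than it describes the target. In Section~\ref{sec:lower}, $d$ bits about the target suffice, while $\Omega(d/\eps^2)$ bits about the input distribution are necessary.

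Three questions remain open.
\begin{enumerate}
\item Is the factor $r^2$ in Theorem~\ref{thm:main} needed, and what is the right dependence on the number of labels?
\item What is the optimal sample complexity of differentially private learning in this model?
\item Both of our learners may take exponential time. For which priors can they be made efficient?
\end{enumerate}

\end{document}
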